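# The Price of Polynomial Time in Regression over Symmetric Norm Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression with an arbitrary design when the coefficient vector lies in a sign- and permutation-invariant convex body $K\subseteq\mathbb R^p$. We ask how close a polynomial-time estimator can come to the minimax prediction risk of the given design. We construct an estimator whose risk is at most $C\,w(K)/\operatorname{diam}(K)$ times the minimax risk, for every design and noise level, where $w$ is the Gaussian width. Under the planted clique hypothesis, this ratio is optimal up to a factor $p^{o(1)}$ for every sparse convexification
$$K^{(s)}=\operatorname{conv}\{v\in K:\|v\|_0\le s\},\qquad s\le p^{2/5}.$$
For every $K$, the same estimator has ratio at most $p^{1/3}$ up to logarithms. Under the bipartite form of the hypothesis, we also identify all symmetric bodies on which the ratio $p^{o(1)}$ is attainable. Up to a factor $p^{o(1)}$, they are the sums of an $\ell_1$ ball and a quadratically convex body.

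## 1 Introduction

Consider the model
$$Y=X\beta+\xi,\qquad \beta\in K,\qquad \xi\sim N(0,\sigma^2I_N),$$
where $X\in\mathbb R^{N\times p}$ and $\sigma>0$ are known. The set $K$ is a *symmetric body*, that is, a convex body invariant under sign changes and coordinate permutations. The minimax prediction risk is
$$\mathfrak R(X,K,\sigma)=\inf_{\widehat\mu}\sup_{\beta\in K}\mathbb E\|\widehat\mu-X\beta\|_2^2 .$$
Its order is determined by the local entropy of $XK$ [14], but the estimator behind that result searches over exponentially large packings.

Neykov has recently studied what can be achieved in polynomial time, given only the Minkowski functional of $K$. The paper [16] treats the sequence model and regression with $N\gtrsim p$. For $p\gg N$, the paper [17] runs least squares over the sparse convexifications $K^{(s)}$. It proves that this is minimax over $K^{(s)}$ up to logarithms, for a range of sample sizes, when the design is random and well conditioned.

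For arbitrary designs, efficient and nearly minimax estimators are known for two kinds of constraint. Zhang [20] treats the $\ell_1$ ball by projecting out a subspace before running least squares; see also [22]. Juditsky and Nemirovski [10], extending [7], show that linear estimators suffice for quadratically convex sets, and [15] has related results for type-2 bodies. The computational lower bounds of [11, 21] concern the nonconvex set of sparse vectors. They do not say what happens over a convex set such as $K^{(s)}$, where least squares is itself tractable.

This paper removes all assumptions on the design. Define the *ratio* of an estimator on $K$ as
$$\sup_{N,\;X\ne0,\;\sigma}\ \frac{\sup_{\beta\in K}\mathbb E\|X(\widehat\beta-\beta)\|_2^2}{\mathfrak R(X,K,\sigma)} .$$
Write $w_s=w(K^{(s)})$ and $d_s=\operatorname{diam}(K^{(s)})$. Informally, our main result is that, for every symmetric body $K$ and every $s\le p^{2/5}$,
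$$\text{the best polynomial-time ratio on }K^{(s)}\text{ is }\ \frac{w_s}{d_s}.\tag{1.1}$$
The upper bound is unconditional and holds up to a universal constant (Theorem 2.1). The lower bound holds up to a factor $p^{o(1)}$ under the usual planted clique hypothesis (Theorem 3.1).

For $K=B_q^p$, the ratio in (1.1) is $s^{\min(1-1/q,\,1/2)}$ up to logarithms. In particular, it is $\sqrt s$ for the ball $(B_2^p)^{(s)}$ of the $k$-support norm [1]. Thus some condition on the design is needed for the near-optimality proved in [17], whichever efficient estimator is used.

Our second result concerns all symmetric bodies. Under the bipartite planted clique hypothesis, the ratio $p^{o(1)}$ is attainable in polynomial time if and only if $K$ is within a factor $p^{o(1)}$ of $aB_1^p+Q$, with $Q$ quadratically convex (Theorem 3.2). So the two known tractable cases, together with their sums, are the only ones.

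The upper bound combines the methods of [10, 17, 20] with a geometric fact: a linear map cannot increase the width-to-diameter ratio of a symmetric body by more than a constant factor. The lower bound belongs to the line of planted clique reductions in [2, 13, 19]. It needs a design with a hidden direction that is *polynomially* longer than all others. We obtain one by indexing the columns by tuples of vertices, and then multiplying two independent sums over the graph to remove the dependence between columns.

Section 2 defines and analyzes the estimator. Section 3 proves the lower bounds, and Section 4 lists what remains open. Three technical lemmas are proved in the appendix.

### 1.1 Definitions and Notation

Let $x_1^*\ge\dots\ge x_p^*$ be the sorted absolute entries of $x$, and let $1_T$ be the indicator vector of a set $T$. For a compact set $L$, put
$$h_L(y)=\sup_{x\in L}\langle x,y\rangle,\qquad w(L)=\mathbb E\,h_L(g),\qquad \operatorname{rad}(L)=\sup_{x\in L}\|x\|_2,$$
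where $g$ is standard Gaussian. We write $P_E$ for the orthogonal projection onto $E$. Outside Section 3, the symbols $\lesssim$ and $\asymp$ hide universal constants.

**Definition 1.1 (Quadratic convexity).** A symmetric body $Q$ is quadratically convex if $\{(x_1^2,\dots,x_p^2):x\in Q\}$ is convex.

**Definition 1.2 (Fundamental function).** For $k\in[p]$, let $\phi(k)=\max_{x\in K}\sum_{i\le k}x_i^*$.

Shrinking the absolute value of a coordinate preserves membership in $K$, and so does averaging over permutations. Hence $\phi$ is nondecreasing, $\phi(k)/k=1/\|1_{[k]}\|_K$ is nonincreasing, and
$$\frac{\phi(k)}k1_T\in K\ \text{ if }|T|\le k,\qquad x_k^*\le\frac{\phi(k)}k\ \text{ if }x\in K.\tag{1.2}$$

Each $K^{(s)}$ is a symmetric body. Lemmas 2.4 and 2.5 of [17] state that
$$w_s\asymp h_K\Big(\sqrt{\log(ep)},\sqrt{\log(ep/2)},\dots,\sqrt{\log(ep/s)},0,\dots,0\Big).\tag{1.3}$$
Together with (1.2) and $\|x\|_2^2\le\|x\|_\infty\|x\|_1$, this gives
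$$\phi(s)\lesssim w_s\lesssim\phi(s)\sqrt{\log(ep)},\qquad \frac{\phi(s)}{\sqrt s}\le\frac{d_s}2\le\sqrt{\phi(1)\phi(s)}.\tag{1.4}$$

We suppress rounding throughout. Real inputs are read, convex programs are solved, and continuous variables are sampled to polynomially many digits, as in [13, 17].

## 2 Regression with an Arbitrary Design

After dividing $X$ and $Y$ by $\sigma$, we may assume that $\sigma=1$. Write $\mathfrak R=\mathfrak R(X,K,1)$, and define
$$\rho_s=\max_{s\le k\le n\le p}\frac{\phi(k)^2/k}{\phi(n)^2/n},\qquad \Delta(K)=\min_{s\in[p]}\Big\{\frac{w_s}{d_s}+\rho_s\Big\}.$$
Note that $1\le\rho_s\le p/s$. The estimator uses two convex functions of a matrix $T$ with $p$ columns.

The first function bounds Gaussian width. For a symmetric body $L$ and $n\in[p]$, let
$$\omega_n=h_L\Big(\sqrt{\log(en)},\sqrt{\log(en/2)},\dots,\sqrt{\log(en/n)},0,\dots,0\Big).$$
This sequence is nondecreasing. Put $n_0=1$, and let $n_{j+1}$ be the first $n$ with $\omega_n>2\omega_{n_j}$. Let $n_J$ be the last index obtained in this way, and put $n_{J+1}=p+1$. If $\tau_1\ge\dots\ge\tau_p$ are the Euclidean norms of the columns of $T$, set
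$$\Omega_L(T)=\sum_{j=0}^J\frac{\omega_{n_j}}{n_j}\sum_{i\le n_j}\tau_i .$$

The second function bounds bias. Define the quadratically convex body
$$Q_K=\Big\{x:\ \sum_{i\le n}(x_i^*)^2\le\frac{\phi(n)^2}n\ \text{ for all }n\in[p]\Big\},$$
and set
$$\Psi(T)=\max\Big\{\operatorname{tr}(T\Sigma T^\top):\ \Sigma\succeq0,\ \big(\sqrt{\Sigma_{ii}}\big)_{i\le p}\in Q_K\Big\}.$$
Taking $\Sigma=xx^\top$ shows that $\|Tx\|_2^2\le\Psi(T)$ for $x\in Q_K$.

For $A\in\mathbb R^{N\times N}$, let $E(A)$ be the span of the right singular vectors of $I-A$ with singular value below $1/2$. On this subspace $\|Ax\|_2\ge\|x\|_2/2$. Therefore
$$\dim E(A)\le4\|A\|_F^2,\qquad \|P_{E(A)^\perp}x\|_2\le2\|(I-A)x\|_2\ \text{ for all }x.\tag{2.1}$$

The estimator has four steps.

1. Compute minimizers $A_0$ and $A_s$, $s\in[p]$, in
$$U_0=\min_A\big\{\|A\|_F^2+\Psi((I-A)X)\big\},\qquad U_s=\min_A\big\{\|A\|_F^2+\Omega_{K^{(s)}}((I-A)X)\big\}.$$
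2. Choose $s\in[p]$ minimizing $U_s+\mathbf 1\{s<p\}\,\rho_s\log(ep)\,U_0$. Let $E=E(A_s)+E(A_0)$ if $s<p$, and $E=E(A_p)$ if $s=p$. Put $P=P_{E^\perp}$.
3. Let $\widetilde\beta$ minimize $\|P(Y-Xx)\|_2$ over $x\in K^{(s)}$, and put $\widetilde\mu=P_EY+PX\widetilde\beta$.
4. Output a minimizer $\widehat\beta$ of $\|\widetilde\mu-Xx\|_2$ over $x\in K$.

### 2.1 On computing the estimator

By Lemmas 2.1–2.3 of [17], the Minkowski functional of $K$ yields a weak membership oracle for each $K^{(s)}$, with polynomially related inner and outer radii. The ellipsoid method [9] then computes the numbers $\omega_n$ and carries out steps 3 and 4 in polynomial time.

The sum of the $n$ largest column norms is a convex function of a matrix, so $\Omega_{K^{(s)}}$ is convex and explicit. The function $\Psi$ is a maximum of convex quadratics, and it is the value of a semidefinite program. Since $A=I$ has objective value $N$, step 1 can be restricted to $\|A\|_F\le\sqrt N$. The whole procedure therefore runs in polynomial time.

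### 2.2 Main result and proof

**Theorem 2.1 (Upper bound for every design).** For every symmetric body $K\subseteq\mathbb R^p$, the estimator above has ratio at most
$$C\min\Big\{\frac{w(K)}{\operatorname{diam}(K)},\ \Delta(K)\log^4(ep)\Big\},$$
where $C$ is a universal constant. In particular, its ratio is $O(p^{1/3}\log^5(ep))$. When it is run with $K^{(s)}$ in place of $K$, its ratio on $K^{(s)}$ is at most $Cw_s/d_s$.

#### 2.2.1 Gaussian width of linear images

For $\ell_q$ balls, the next lemma corresponds to the classical bounds on the dimension of Euclidean sections [8].

**Lemma 2.2.** For every symmetric body $L$ and every matrix $T$ with $p$ columns,
$$w(TL)\lesssim\Omega_L(T)\lesssim\frac{w(L)}{\operatorname{diam}(L)}\operatorname{rad}(TL).$$

*Proof.* Let $\zeta_1,\dots,\zeta_n$ be centered Gaussian variables of variance at most one, with any dependence. The variable $V=n^{-1}\sum_ie^{\zeta_i^2/4}$ satisfies $V\ge1$ and $\mathbb EV\le\sqrt2$. Moreover,
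$$\zeta_i^*\le2\sqrt{\log(nV/i)}\le2\sqrt{V\log(en/i)} .$$
Hence $\mathbb E\,h_L(\zeta_1,\dots,\zeta_n,0,\dots,0)\lesssim\omega_n$.

Order the columns of $T$ by decreasing norm, and split the coordinates of $T^\top g$ into the blocks $[n_j,n_{j+1})$. Block $j$ has at most $n_{j+1}-1$ entries, each with standard deviation at most $\tau_{n_j}$. Since $\omega_{n_{j+1}-1}\le2\omega_{n_j}$,
$$w(TL)=\mathbb E\,h_L(T^\top g)\lesssim\sum_j\tau_{n_j}\omega_{n_j}\le\Omega_L(T).$$

For the second inequality, let $D_n$ be the largest Euclidean norm of an $n$-sparse point of $L$. Place a maximizer $x$ on the first $n$ coordinates, in uniformly random order and with independent random signs. Then
$$\operatorname{rad}(TL)^2\ge\mathbb E\|Tx\|_2^2=\frac{D_n^2}n\sum_{i\le n}\tau_i^2\ge D_n^2\Big(\frac1n\sum_{i\le n}\tau_i\Big)^2.$$
Consequently $\Omega_L(T)\le\operatorname{rad}(TL)\sum_j\omega_{n_j}/D_{n_j}$.

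We have $\sum_{i\le n}\log(en/i)\le2n$, so $\omega_n\le\sqrt{2n}\,D_n$. Also $\|x\|_1\le\omega_p$ on $L$. Thus every $x\in L$ satisfies
$$\|x\|_2^2\le D_n^2+x_n^*\|x\|_1\le D_n^2+\frac{D_n}{\sqrt n}\,\omega_p\le3D_n^2\,\frac{\omega_p}{\omega_n}.$$
It follows that $\omega_n/D_n\le\sqrt{3\omega_n\omega_p}/D_p$. The numbers $\omega_{n_j}$ at least double at each step, so
$$\sum_j\frac{\omega_{n_j}}{D_{n_j}}\lesssim\frac{\omega_p}{D_p}.$$
Finally, $2D_p=\operatorname{diam}(L)$, and $\omega_p\asymp w(L)$ by (1.3). ∎

#### 2.2.2 Two consequences of a small minimax risk

The first is a form of the relation between Kolmogorov width and risk in [20].

**Lemma 2.3.** There is a subspace $F\subseteq\mathbb R^N$ with
$$\dim F\lesssim\mathfrak R,\qquad \operatorname{rad}(P_{F^\perp}XK)\lesssim\mathfrak R+\sqrt{\mathfrak R}.$$

*Proof.* A $j$-dimensional Euclidean ball of radius $t$ has minimax risk at least $c_0\min(j,t^2)$, for a universal $c_0>0$. Put $m=\lfloor2\mathfrak R/c_0\rfloor+1$. If $X$ has rank less than $m$, take $F$ to be its range.

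Otherwise choose $v_1,\dots,v_m\in XK$ spanning a parallelepiped of maximal volume, and let $F_i=\operatorname{span}\{v_j:j\ne i\}$. By maximality,
$$r_i:=\operatorname{dist}(v_i,F_i)=\operatorname{rad}(P_{F_i^\perp}XK).$$
Let $r=\min_ir_i$ and $V=(v_1,\dots,v_m)$. The diagonal entries of $(V^\top V)^{-1}$ are $r_i^{-2}$, so its trace is at most $m/r^2$. Hence at least $m/2$ singular values of $V$ are at least $r/\sqrt2$.

Since $XK\supseteq VB_1^m\supseteq m^{-1/2}VB_2^m$, the set $XK$ contains a ball of dimension at least $m/2$ and radius $r/\sqrt{2m}$. As $c_0m/2>\mathfrak R$, this forces $r^2\le2m\mathfrak R/c_0$. Take $F=F_i$ with $r_i=r$. ∎

The second follows the Gaussian prior argument of [10].

**Lemma 2.4.** We have $Q_K\subseteq\log_2(2p)\,K$ and $U_0\lesssim\mathfrak R\log^3(ep)$.

*Proof.* If $x\in Q_K$, then $x_n^*\le\phi(n)/n$ for all $n$. By (1.2), the entries of $x$ with ranks in $[2^j,2^{j+1})$ form a vector of $K$. Summing over $j$ gives the inclusion.

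The feasible set in the definition of $\Psi$ is convex and compact. By the minimax theorem, there is a feasible $\Sigma$ with
$$U_0=\min_A\Big\{\|A\|_F^2+\operatorname{tr}\big((I-A)X\Sigma X^\top(I-A)^\top\big)\Big\}.$$
This is the Bayes risk for the prior $\beta\sim N(0,\Sigma)$. The posterior law of $X\beta$ is Gaussian, with a fixed covariance of trace $U_0$. By the inequalities of Anderson and Paley–Zygmund, every estimator satisfies
$$\mathbb P\big(\|\widehat\mu-X\beta\|_2^2\ge U_0/2\big)\ge1/12 .$$

With probability at least $23/24$, we have $|\beta_i|\lesssim\sqrt{\Sigma_{ii}\log(ep)}$ for all $i$. On this event $\beta\in tK$, where $1\le t\lesssim\log^{3/2}(ep)$. Therefore
$$\frac{U_0}{48}\le\mathfrak R(X,tK,1)=t^2\,\mathfrak R(X,K,1/t)\le t^2\,\mathfrak R .\qquad∎$$

#### 2.2.3 Approximation error and the risk bound

**Lemma 2.5.** For every $s\in[p]$, we have $K\subseteq K^{(s)}+\sqrt{2\rho_s\log(ep)}\;Q_K$.

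*Proof.* Let $\beta\in K$, and let $y$ be $\beta$ with its $s$ largest entries set to zero. Then $\beta-y\in K^{(s)}$. For $n\le s$, (1.2) gives
$$\sum_{i\le n}(y_i^*)^2\le n\frac{\phi(s)^2}{s^2}\le\frac{\phi(n)^2}n.$$
For $n>s$, put $n'=\min(n+s,p)\in[n,2n]$. Then
$$\sum_{i\le n}(y_i^*)^2\le\sum_{k=s+1}^{n'}\frac{\phi(k)^2}{k^2}\le\rho_s\log(ep)\frac{\phi(n')^2}{n'}\le2\rho_s\log(ep)\frac{\phi(n)^2}n.\qquad∎$$

*Proof of Theorem 2.1.* Suppose first that $\mathfrak R$ is below a small universal constant. Then $F=\{0\}$ in Lemma 2.3, so $\operatorname{rad}(XK)^2\lesssim\mathfrak R$. Since $\widehat\beta\in K$, its loss is $O(\mathfrak R)$. This suffices, because $w_s/d_s\gtrsim1$ by (1.4).

Now suppose that $\mathfrak R\gtrsim1$, and let $s$ be the level chosen in step 2. Write $\beta=\beta_1+\beta_2$ as in Lemma 2.5, with $\beta_2=0$ if $s=p$. Comparing $\widetilde\beta$ with $\beta_1$ in step 3 gives
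$$\|PX(\widetilde\beta-\beta)\|_2^2\le\|PX\beta_2\|_2^2+2\langle\xi,PX(\widetilde\beta-\beta_1)\rangle .$$
Step 4 projects onto a convex set containing $X\beta$, so it does not increase the loss. Hence
$$\mathbb E\|X(\widehat\beta-\beta)\|_2^2\le\dim E+2w(PXK^{(s)})+\|PX\beta_2\|_2^2 .$$

By (2.1), $\dim E\le4U_s+4\cdot\mathbf 1\{s<p\}U_0$. By (2.1) and Lemma 2.2,
$$w(PXK^{(s)})\lesssim\Omega_{K^{(s)}}(PX)\le2U_s.$$
If $s<p$, then also
$$\|PX\beta_2\|_2^2\le4\|(I-A_0)X\beta_2\|_2^2\le8\rho_s\log(ep)\,U_0 .$$
So the risk is at most a constant times the minimum in step 2.

For any level $s$, take $A=P_F$ in the definition of $U_s$. Lemmas 2.2 and 2.3, together with $K^{(s)}\subseteq K$, give $U_s\lesssim\mathfrak R\,w_s/d_s$. By Lemma 2.4, the risk is therefore at most a constant times
$$\mathfrak R\cdot\min_{s\in[p]}\Big\{\frac{w_s}{d_s}+\mathbf 1\{s<p\}\,\rho_s\log^4(ep)\Big\}.$$
This proves the first claim. For the second, take $s=\lceil p^{2/3}\rceil$ and use $\rho_s\le p/s$ and $w_s/d_s\lesssim\sqrt{s\log(ep)}$. ∎

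## 3 Optimality in Polynomial Time

In this section $K=K_p$ is a sequence of symmetric bodies, normalized by $\phi(1)=1$, whose Minkowski functionals can be evaluated in polynomial time. Estimators may be randomized and need not take values in $K$. Constants may depend on fixed exponents, but not on $p$.

We call a testing problem *hard* if no randomized polynomial-time test has both error probabilities tending to zero along an infinite sequence of instance sizes.

**Hypothesis PC** (see [2]). For every $\varepsilon>0$, it is hard to distinguish $G(q,1/2)$ from the same graph with a uniformly placed clique of size $\lfloor q^{1/2-\varepsilon}\rfloor$.

**Hypothesis BPC** (Brennan and Bresler [3]). Let $\varepsilon>0$, let $N$ and $n$ be polynomially related, and let $\ell\le N^{1/2-\varepsilon}$ and $k\le n^{1/2-\varepsilon}$. It is hard to distinguish a uniform matrix in $\{\pm1\}^{N\times n}$ from the same matrix with a uniformly placed $\ell\times k$ submatrix of ones.

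**Theorem 3.1 (Matching lower bound).** Assume PC. Let $s=s_p\le p^{2/5}$. Then every polynomial-time estimator has ratio at least
$$p^{-o(1)}\,\frac{w_s}{d_s}$$
on $K^{(s)}$. The same holds for $s\le\sqrt p$ if $K$ is quadratically convex, or if BPC is assumed.

**Theorem 3.2 (Classification).** Assume BPC. The following are equivalent.

- (a) Some polynomial-time estimator has ratio $p^{o(1)}$ on $K$.
- (b) $\Delta(K)=p^{o(1)}$.
- (c) There are $a_p\ge0$ and quadratically convex symmetric bodies $Q_p$ such that
$$p^{-o(1)}K\subseteq a_pB_1^p+Q_p\subseteq p^{o(1)}K.$$

We use three lemmas, whose proofs are in the appendix. The first is a version of the Gaussianization in [4, 13]. The third is a version of the inequality of Rudelson and Vershynin [18].

**Lemma 3.3 (From signs to Gaussians).** For $0<\delta\le1/2$, there is an efficient randomized map $\{\pm1\}\to\mathbb R$ that sends $+1$ to $N(\delta,1)$, and sends a uniform sign to a law within $Ce^{-c/\delta^2}$ of $N(0,1)$ in total variation.

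**Lemma 3.4 (From recovery to testing).** Let $W$ be a sign matrix with at most $q$ rows and columns. Suppose that $W$ is uniform under the null. Suppose that under the alternative, with probability $1-o(1)$, it equals one on a set $R\times S$ with $|R|,|S|\ge q^c$, and a given polynomial-time procedure outputs a list containing a vector $v$ with $\|v-1_R\|_2^2=o(|R|)$. Then some polynomial-time test has both error probabilities tending to zero.

Since Lemma 3.4 allows a list, a reduction may try every column of $W$ and every value of a bounded number of polynomially bounded integers. We therefore treat such integers, and the index of one planted column, as known.

**Lemma 3.5 (Uniform bound on subsets of the $\ell_1$ ball).** Let $Z$ be a bounded random $n\times p$ matrix with independent rows, and let $L\subseteq\Phi B_1^p$ be compact. Then
$$\mathbb E\sup_{x\in L}\|Zx\|_2^2\le2\sup_{x\in L}\mathbb E\|Zx\|_2^2+C\,\Phi^2\log^4(enp)\;\mathbb E\max_{r,c}Z_{rc}^2 .$$

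### 3.1 The reduction from planted clique

Here we prove the assertions of Theorem 3.1 that assume PC. Put
$$L=K^{(s)},\qquad\Phi=\phi(s),\qquad D=d_s/2,\qquad\Gamma=\Phi/D.$$
Every $x\in L$ has $\|x\|_1\le\Phi$ and $\|x\|_2\le D$, and $\Gamma\le\sqrt s$ by (1.4).

Suppose that a polynomial-time estimator has ratio $G\le p^{-\eta}w_s/d_s$ for infinitely many $p$, where $0<\eta<1$. For large such $p$, (1.4) gives
$$1\le G\le p^{-\eta/2}\,\Gamma .\tag{3.1}$$
Define
$$n=\lfloor\Gamma^2\rfloor,\qquad t=\Big\lceil\frac{\log s}{\log\Gamma}\Big\rceil,\qquad m=\lfloor s^{1/t}\Gamma\rfloor .$$
By (3.1), $n$ and $p$ are polynomially related and $t$ is bounded. Pass to a subsequence on which $t$ is constant, and set $\varepsilon=\eta/(8t+28)$.

We have $m\le n\le s$. We also have $m^t\le p$. Indeed, if $s\le p^{2/5}$, then
$$m^t\le s\Gamma^t\le s^2\Gamma\le p.$$
If $K$ is quadratically convex, averaging the squared entries of an $s$-sparse point of norm $D$ gives $\Phi\ge\sqrt s\,D$. Then $\Gamma=\sqrt s$, $t=2$ and $m^t\le s^2\le p$.

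**Step 1: the design.** Take a planted clique instance on $q=(t+4)n$ vertices, with parameter $\varepsilon$ and $\pm1$ adjacency matrix $W$. Fix disjoint vertex sets $V_0,V_1,V_2,V_3$ of size $n$ and $C_1,\dots,C_t$ of size $m$. For $c=(c_1,\dots,c_t)\in C_1\times\dots\times C_t$ and $v\in V_1\cup V_2$, put
$$\chi_c(v)=\prod_{b=1}^tW_{vc_b}.$$
The design has rows indexed by $r\in V_0$, and entries
$$X_{rc}=\Big(\frac1{\sqrt n}\sum_{v\in V_1}W_{rv}\chi_c(v)\Big)\Big(\frac1{\sqrt n}\sum_{v\in V_2}W_{rv}\chi_c(v)\Big).\tag{3.2}$$
Its remaining $p-m^t$ columns are zero.

We work under the alternative and condition on the clique $\mathcal K$. By hypergeometric concentration, with probability $1-o(1)$,
$$|V_i\cap\mathcal K|\asymp n^{1/2-\varepsilon},\qquad|C_b\cap\mathcal K|\asymp s^{1/t}n^{-\varepsilon}\qquad\text{for all }i,b.\tag{3.3}$$
Both orders tend to infinity, since $n\le s$ and $\varepsilon<1/t\le1/2$. Put $R=V_0\cap\mathcal K$.

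**Step 2: the minimax risk is small.** For $i=1,2$, define
$$a^i_c=\frac1{\sqrt n}\sum_{v\in V_i\cap\mathcal K}\chi_c(v),\qquad H^i_{cc'}=\frac1n\sum_{v\in V_i}\chi_c(v)\chi_{c'}(v).$$
Let $\widetilde H^i_{cc'}$ be the second expression with the sum restricted to $V_i\setminus\mathcal K$. For large $p$ we have $|V_i\cap\mathcal K|\le\sqrt n$, so $|a_c^i|\le1$.

If $c\ne c'$, the products $\chi_c(v)\chi_{c'}(v)$, $v\in V_i\setminus\mathcal K$, are independent uniform signs. The clique vertices contribute at most $n^{-1/2}$ to $H^i_{cc'}$. Hoeffding's inequality and a union bound show that, with probability $1-o(1)$,
$$|H^i_{cc'}|,\ |\widetilde H^i_{cc'}|\le\vartheta:=C\sqrt{\frac{\log p}n}\qquad\text{for all }c\ne c'\text{ and }i=1,2.\tag{3.4}$$

Condition also on the edges between $V_1\cup V_2$ and $\bigcup_bC_b$, and assume (3.4). The rows of $X$ are now independent, and so are the two factors in (3.2). There are two kinds of row.

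- If $r\notin R$, the row has mean zero and covariance $H^1_{cc'}H^2_{cc'}$. The diagonal entries equal one, and the others are at most $\vartheta^2$ in absolute value.
- If $r\in R$, the row has mean $a=(a_c^1a_c^2)_c$ and covariance
$$\prod_{i=1}^2\big(a^i_ca^i_{c'}+\widetilde H^i_{cc'}\big)-\prod_{i=1}^2a^i_ca^i_{c'}.$$
The diagonal entries are at most $3$, and the others are at most $3\vartheta$ in absolute value.

Extend $a$ by zeros, and let $Z=X-1_Ra^\top$. For $x\in L$,
$$\mathbb E\|Zx\|_2^2\le3nD^2+\big(n\vartheta^2+3|R|\vartheta\big)\Phi^2\lesssim\Phi^2\log p .$$
Here we used $nD^2\le\Phi^2$ and $|R|\le\sqrt n$. This is where the second factor in (3.2) is needed: with one factor, $n\vartheta^2$ would be replaced by $n\vartheta$.

Each factor in (3.2) is a constant of size at most one plus a Rademacher sum of variance at most one. Hence $\mathbb E\max_{r,c}Z_{rc}^2\lesssim\log^2p$. By Lemma 3.5 and Markov's inequality, with probability $1-o(1)$,
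$$\sup_{x\in L}\|Zx\|_2\le\Phi\log^4p.\tag{3.5}$$
So every point of $XL$ is within $\Phi\log^4p$ of the line spanned by $1_R$. Take $\sigma=\Phi$. Projecting the response onto this line shows that
$$\mathfrak R(X,L,\sigma)\le2\Phi^2\log^8p.\tag{3.6}$$

**Step 3: a long signal.** Let $S$ be the set of tuples $c$ whose entries all lie in $\mathcal K$. By (3.3), $|S|\asymp sn^{-t\varepsilon}$, so $|S|\le s$. For $c\in S$,
$$a_c=\bar a:=\frac{|V_1\cap\mathcal K|\,|V_2\cap\mathcal K|}{n}\asymp n^{-2\varepsilon}.$$
Set
$$\delta=n^{-(t+3)\varepsilon},\qquad\beta=\frac{\delta\Phi}{\bar a|S|}1_S .$$
The nonzero entries of $\beta$ are $O(n^{-\varepsilon})\Phi/s$. By (1.2), $\beta\in O(n^{-\varepsilon})L$, and in particular $\beta\in L$. By (3.5),
$$X\beta=\sigma\delta1_R+Z\beta,\qquad\|Z\beta\|_2=o(\sigma).\tag{3.7}$$

**Step 4: the response.** Take a vertex $f\in V_3\cap\mathcal K$. Given $\mathcal K$, the vector $(W_{rf})_{r\in V_0}$ is independent of $X$. It equals one on $R$ and is uniform elsewhere. Apply Lemma 3.3 to each entry, multiply by $\sigma$, and call the result $Y$.

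Given $\mathcal K$ and $X$, the law of $Y$ is within $o(1)$ of $N(\sigma\delta1_R,\sigma^2I)$ in total variation. By (3.7), it is also within $o(1)$ of $N(X\beta,\sigma^2I)$.

Run the estimator on $(X,Y,\sigma)$. By (3.1), (3.6), (3.7) and Markov's inequality, with probability $1-o(1)$,
$$\|X\widehat\beta-\sigma\delta1_R\|_2^2\le\sigma^2G\log^9p\le\sigma^2\,\Gamma p^{-\eta/2}\log^9p .$$
On the other hand,
$$\delta^2|R|\asymp n^{1/2-(2t+7)\varepsilon}\gtrsim\Gamma p^{-\eta/4}.$$
Thus $v=X\widehat\beta/(\sigma\delta)$ satisfies $\|v-1_R\|_2^2=o(|R|)$. Lemma 3.4, applied to the $V_0\times V_3$ block of $W$, contradicts PC. ∎

### 3.2 General symmetric bodies

For $x\in[0,1]$, define $\psi_p(x)=\log_p\phi(\lceil p^x\rceil)$. We have $1\le\phi(n)/\phi(k)\le n/k$ for $k\le n$. So every subsequence of $(\psi_p)$ has a further subsequence that converges uniformly. Its limit $\psi$ is nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. We call any such limit a *profile*.

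The next reduction uses the random rotation of [4]. It then regresses one coordinate of a spiked covariance model on the others, as in [5]. Repeating columns selects a range of scales of the norm, in the spirit of the block bases in Krivine's theorem [12].

**Lemma 3.6.** Assume BPC, and suppose that $\psi_p\to\psi$ along a subsequence. Let $z\ge0$, $z+2h\le1$, $0<\lambda<h$ and $0\le\kappa\le h$. Put
$$\theta=\max\Big\{\kappa,\ \max_{\kappa\le v\le2h}\big[2\psi(z+v)-2\psi(z+h)+(2\lambda-v)_+\big]\Big\}.$$
Along this subsequence, every polynomial-time estimator has ratio at least $p^{\lambda-\theta-o(1)}$ on $K$.

*Proof.* Suppose that the ratio is $G\le p^{\lambda-\theta-\eta}$ infinitely often, with $\eta>0$. Fix $0<\varepsilon<\min\{\eta/4,\lambda,(h-\lambda)/2\}$. Let $r,n,N,k,\ell$ be the integer parts of
$$p^z,\quad p^{2h},\quad p^{2\lambda},\quad p^{h-\varepsilon},\quad p^{\lambda-\varepsilon},$$
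respectively. Take an $N\times(n+1)$ instance of BPC with planted set $R\times S$, where $|R|=\ell$ and $|S|=k+1$. Condition on $R$ and $S$.

*The regression problem.* Lemma 3.3 with $\delta=1/\log p$ turns the instance, up to total variation $o(1)$, into $M=\delta1_R1_S^\top+Z'$ with $Z'$ standard Gaussian. Put $\nu^2=\delta^2\ell/(2N)$. Draw independently a Haar orthogonal matrix $O$, a chi variable $\chi$ with $N$ degrees of freedom, and a standard Gaussian matrix $Z''$. With probability $1-o(1)$, we have $\gamma:=\chi/\sqrt{2N}\le1$. We can then form
$$\gamma OM+\sqrt{1-\gamma^2}\,Z''=u1_S^\top+Z,\qquad u=\gamma\delta\,O1_R .$$
Up to total variation $o(1)$, $u\sim N(0,\nu^2I_N)$ and $Z$ is an independent standard Gaussian matrix. We work in this exact model.

Let $y$ be one planted column of the new matrix, and let $X_0=u1_{S'}^\top+Z_0$ consist of the other $n$ columns. Let $\bar x$ be the average of the $k$ planted columns of $X_0$. Gaussian conditioning gives
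$$y\mid X_0\sim N\big(c\bar x,\ (1+c/k)I\big),\qquad c=\frac{k\nu^2}{1+k\nu^2}.$$
We have $k\nu^2=p^{h-\lambda-2\varepsilon-o(1)}\to\infty$ and $\mathbb E\|\bar x-u\|_2^2=N/k$. Hence, with probability $1-o(1)$,
$$\|u\|_2^2=p^{\lambda-\varepsilon-o(1)},\qquad\|c\bar x-u\|_2=o(\|u\|_2).\tag{3.8}$$

Form $X$ by repeating each column of $X_0$ exactly $r$ times and appending zero columns. Put $\Phi=\phi(rk)$, $Y=\Phi y$ and $\sigma^2=\Phi^2(1+c/k)$. Let $\beta$ equal $c\Phi/(rk)$ on the $rk$ copies of planted columns, and zero elsewhere. By (1.2), $\beta\in K$. Moreover, $X\beta=\Phi c\bar x$ and $Y\mid X\sim N(X\beta,\sigma^2I)$.

*Its minimax risk.* For $x\in K$ we have $Xx=X_0b$, where $b$ consists of the sums of $x$ over the $n$ groups of repeated columns. Thus $b_j^*\le\phi(rj)/j$. Put $m=\lceil p^\kappa\rceil$, and write $b=b'+b''$, where $b'$ contains the $m-1$ largest entries.

Split $b''$ into blocks of ranks $[j,2j)$, for $j=m,2m,4m,\dots$. Each block is $j$-sparse and has Euclidean norm at most $\phi(rj)/\sqrt j$. By the Gaussian operator norm bound and a union bound, with probability $1-o(1)$, any $j$ columns of $Z_0$ have operator norm $O(\sqrt N+\sqrt{j\log n})$, simultaneously for all $j$. Therefore
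$$\sup_{x\in K}\|Z_0b''\|_2^2\le p^{o(1)}\max_{m\le j\le n}\phi(rj)^2\Big(1+\frac Nj\Big)\le\Phi^2p^{\theta+2\varepsilon+o(1)}.$$

The vector $Xx-Z_0b''$ lies in the span of $u$ and $m-1$ columns of $Z_0$. There are at most $n^m$ such subspaces. By the basic inequality and a union bound for chi-square variables, least squares over their union has risk
$$O\Big(\sigma^2m\log n+\sup_{x\in K}\|Z_0b''\|_2^2\Big).$$
Hence $\mathfrak R(X,K,\sigma)\le\Phi^2p^{\theta+2\varepsilon+o(1)}$ with probability $1-o(1)$.

*Conclusion.* Apply Markov's inequality given $X$. With probability $1-o(1)$,
$$\|X(\widehat\beta-\beta)\|_2^2\le\Phi^2p^{\lambda-\eta+2\varepsilon+o(1)}=o(\Phi^2\|u\|_2^2).$$
By (3.8), $v=O^\top X\widehat\beta/(\gamma\delta\Phi)$ satisfies $\|v-1_R\|_2^2=o(\ell)$. Lemma 3.4 contradicts BPC. ∎

*Proof of the last assertion of Theorem 3.1.* Suppose that it fails under BPC for some $s\le\sqrt p$. Define $\Gamma$ and $D$ as in Section 3.1. By (3.1), we may pass to a subsequence on which $\Gamma=p^{\lambda+o(1)}$, with $0<\lambda\le1/4$, and on which the bodies $K^{(s)}$ have a profile $\psi$.

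The fundamental function of $K^{(s)}$ is $j\mapsto\phi(\min(j,s))$. It is at most $\min\{\phi(s),\sqrt j\,D\}$, and it equals $\phi(s)$ at $j=\lceil\sqrt p\rceil$. Thus
$$2\psi(v)-2\psi(1/2)\le-(2\lambda-v)_+ .$$
Apply Lemma 3.6 to $K^{(s)}$ with $z=\kappa=0$ and $h=1/2$. Then $\theta=0$, so $G\ge\Gamma p^{-o(1)}$. This contradicts (3.1). ∎

*Proof of Theorem 3.2.* Consider the following condition on all profiles $\psi$:
$$\psi(y)-\psi(x)\ge\frac{y-x}2\qquad\text{whenever }x<y\text{ and }\psi(x)>0.\tag{3.9}$$
We show that (b) implies (a) and (c), that each of these implies (3.9), and that (3.9) implies (b).

*(b) implies (a) and (c).* The first implication is Theorem 2.1. For the second, let $s$ attain $\Delta(K)$. By (1.4), $\phi(s)\lesssim(w_s/d_s)^2=p^{o(1)}$. Since $K^{(s)}\subseteq\phi(s)B_1^p$ and $B_1^p\subseteq K$, Lemmas 2.4 and 2.5 give (c) with $a_p=1$ and $Q_p=Q_K$.

*(c) implies (3.9).* Let $\phi_Q$ be the fundamental function of $Q_p$. Then $\phi=p^{o(1)}(a_p+\phi_Q)$ uniformly on $[p]$, and $a_p\le p^{o(1)}$. So $\phi=p^{o(1)}\phi_Q$ at scales where $\psi>0$. Averaging the squared entries of $(\phi_Q(k)/k)1_{[k]}$ over $n\ge k$ coordinates shows that $\phi_Q(n)\ge\sqrt{n/k}\,\phi_Q(k)$. This gives (3.9).

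*(3.9) implies (b).* Suppose that $\Delta(K)\ge p^\eta$ along a subsequence with profile $\psi$. Let $x$ be the largest point of $[0,1]$ with $\psi(x)\le\eta/2$, and put $s=\lceil p^x\rceil$. Since $d_s\ge2$, (1.4) gives $w_s/d_s\le p^{\eta/2+o(1)}$. If $x=1$, then $\rho_s=1$. Otherwise $\psi(x)=\eta/2>0$, and (3.9) gives $\rho_s=p^{o(1)}$. Both cases contradict $\Delta(K)\ge p^\eta$.

*(a) implies (3.9).* Suppose that a profile $\psi$ violates (3.9) at $x<y$. We first find $x_0\in(0,1)$ and $\alpha\in(0,1/2)$ such that
$$\psi(x_0+v)\le\psi(x_0)+\alpha v+o(|v|)\qquad\text{as }v\to0.\tag{3.10}$$
This is immediate if $\psi$ has a derivative in $(0,1/2)$ at some interior point. Otherwise, absolute continuity yields $x_1\in(0,x)$ with $\psi'(x_1)\ge1/2$, and $x_2\in(x,y)$ with $\psi'(x_2)=0$. The function $v\mapsto\psi(v)-v/4$ then attains its maximum over $[x_1,x_2]$ at an interior point. There (3.10) holds with $\alpha=1/4$.

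Put $\zeta=\alpha(1-2\alpha)/4$. Choose $h>0$ so small that $[x_0-h,x_0+h]\subseteq[0,1]$ and the error in (3.10) is at most $\zeta h$ for $|v|\le h$. Apply Lemma 3.6 with
$$z=x_0-h,\qquad\kappa=2\alpha h,\qquad\lambda=\kappa+4\zeta h=\alpha(3-2\alpha)h<h.$$
The bracket in the definition of $\theta$ is at most
$$2\alpha(v-h)+2\zeta h+(2\lambda-v)_+ .$$
This function of $v$ is convex, and it equals $\kappa+2\zeta h$ at both $v=\kappa$ and $v=2h$. Hence $\lambda-\theta\ge2\zeta h>0$, and (a) fails. ∎

## 4 Discussion

On a well-conditioned design, the Gaussian width of $K^{(s)}$ governs the statistical error [17]. On arbitrary designs, its ratio to the diameter measures the further loss caused by requiring polynomial time. The optimal ratio is attained by least squares over the sparse convexification hierarchy, once a subspace computed from the design has been removed.

The lower bounds are conditional on PC or BPC. All results concern in-sample prediction with Gaussian noise of known level.

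Three questions remain open.

1. Formula (1.1) cannot hold for all $s$. For $L=(B_2^p)^{(s)}$ we have $\Delta(L)\lesssim\sqrt{\log(ep)}+p/s$, which is smaller than $\sqrt s$ when $s\gg p^{2/3}$. We have not determined the optimal ratio for general $s>\sqrt p$.
2. Under PC, Theorems 2.1 and 3.1 place the worst optimal ratio over all symmetric bodies between $p^{1/4-o(1)}$ and $p^{1/3+o(1)}$. The upper exponent coincides with that of the approximation algorithm for sparse principal components in [6]. We do not know the true exponent.
3. We do not know whether Theorem 3.2 follows from PC alone.

## A Supplemental Proofs

*Proof of Lemma 3.3.* Let $\varphi$ be the standard Gaussian density. Send $+1$ to $N(\delta,1)$. Send $-1$ to the density proportional to $(2\varphi(x)-\varphi(x-\delta))_+$. The latter can be sampled by rejection from $\varphi$, with acceptance probability at least $1/2$.

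The function $2\varphi(x)-\varphi(x-\delta)$ integrates to one, and its average with $\varphi(x-\delta)$ is $\varphi(x)$. It is negative only where $x>(\log2)/\delta$. Its negative part therefore has mass at most
$$\mathbb P\big(N(\delta,1)>(\log2)/\delta\big)\le Ce^{-c/\delta^2}.$$
Truncating and renormalizing changes it in $L^1$ by at most twice this amount. ∎

*Proof of Lemma 3.4.* For each $v$ in the list, let $\widehat R=\{r:v_r\ge1/2\}$. Reject the null if, for some such set, $|\widehat R|\ge\log^2q$ and at least $\log^2q$ columns of $W$ have average at least $1/2$ on $\widehat R$.

Under the alternative, with probability $1-o(1)$, one of these sets satisfies
$$|\widehat R\triangle R|\le4\|v-1_R\|_2^2=o(|R|).$$
Every column in $S$ then has average $1-o(1)$ on $\widehat R$, so the test rejects.

Under the null, rejection requires an $a\times b$ submatrix with average at least $1/2$, where $a,b\ge\log^2q$. By Hoeffding's inequality and a union bound, this has probability at most
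$$\sum_{a,b\ge\log^2q}q^{a+b}e^{-ab/8}.$$
The sum tends to zero, because $ab\ge\frac12(a+b)\log^2q$. ∎

*Proof of Lemma 3.5.* By scaling, assume that $\Phi=1$. Put $B=\max_{r,c}|Z_{rc}|$ and $\varrho=\sup_{x\in L}\|Zx\|_2$. Symmetrization with independent uniform signs $\epsilon_r$ gives
$$\mathbb E\varrho^2\le\sup_{x\in L}\mathbb E\|Zx\|_2^2+2\,\mathbb E\sup_{x\in L}\sum_r\epsilon_r(Zx)_r^2 .$$

Fix $Z$. For $x,x'\in L$, the Euclidean distance between $((Zx)_r^2)_r$ and $((Zx')_r^2)_r$ is at most $2\varrho\|Z(x-x')\|_\infty$.

We cover $L$ by Maurey's method. Each $x\in B_1^p$ is the mean of a random vector with values in $\{0,\pm e_1,\dots,\pm e_p\}$. For $0<u\le2B$, Hoeffding's inequality shows that some average $x'$ of $O((B/u)^2\log(en))$ such vectors has $\|Z(x-x')\|_\infty\le u/2$. So $L$ has a $u$-net for the seminorm $\|Z\cdot\|_\infty$ whose log-cardinality is $O((B/u)^2\log^2(enp))$.

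Apply Dudley's entropy bound down to the scale $u_0=B/\sqrt n$, and bound the remainder by the Cauchy–Schwarz inequality. This gives
$$\mathbb E_\epsilon\sup_{x\in L}\sum_r\epsilon_r(Zx)_r^2\lesssim\sqrt n\,\varrho u_0+\varrho\int_{u_0}^{2B}\frac{B\log(enp)}u\,du\lesssim\varrho B\log^2(enp).$$
Since $C\varrho B\log^2(enp)\le\varrho^2/2+C^2B^2\log^4(enp)/2$, taking expectations and rearranging proves the lemma. ∎
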